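# Tight Approximation Exponents for Scheduling Identical Pumps in a Class of Branched Water Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study pump scheduling over $T$ periods in branched networks where one station of identical fixed-speed pumps feeds any number of tanks through flow-control valves. Bonvin et al. gave an exact mixed-integer convex formulation of this problem, in which a minimum head is required before every valve, open or closed. We determine the cost guarantee attainable in polynomial time, for a fixed station whose pumps have no minimum flow, with an arbitrarily small tolerance on the heads. The answer depends on how the tanks are filled. (1) If they are filled from the top, a factor $O(\sqrt T)$ can be guaranteed, and a factor $T^{1/2-\varepsilon}$ is NP-hard for every $\varepsilon>0$. (2) If the required head is the current water level, as in the original model, a price-threshold rule guarantees $O(T)$, and $T^{1-\varepsilon}$ is NP-hard. Both lower bounds hold with one pump, two electricity prices, and at most three pipes between the station and any tank. When a positive minimum flow is part of the input, deciding feasibility is NP-hard.

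**Keywords:** pump scheduling, branched water networks, convex relaxation, approximation algorithms, hardness of approximation

## 1. Introduction

In many rural water systems, a single station lifts water into several towers through a tree of pipes. The towers allow the operator to pump when electricity is cheap. Friction limits this freedom, since water sent to one tower lowers the pressure available to the others.

Bonvin et al. [1] showed that the non-convex hydraulics of these networks can be removed from the model. When the pumps are identical and each tank has a flow-control valve, the head-flow equations can be relaxed into convex inequalities without changing the optimum. On a real network, they obtained schedules within 3% of the optimum on average, in one minute. They also noted that the method still calls for solving an NP-hard problem, and asked about its limits on larger instances.

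We give a worst-case answer, for two types of tanks. For a *bottom-fed* tank, as modeled in [1], the head before the valve must reach the current water level. For a *top-fed* tank, as in [2], it must reach a fixed inlet. Following [1], we impose these conditions whether or not the valve passes water.

Table 1 lists the results. The number of tanks is part of the input, and the constant $\rho$ depends only on the station. The algorithms may violate the head conditions by a tolerance $\tau$, at a cost polynomial in $\log(1/\tau)$. The lower bounds also apply to such algorithms.

| | top-fed tanks | bottom-fed tanks |
|---|---|---|
| guaranteed factor (identical pumps, no minimum flow) | $6\rho(\sqrt T+1)$, Prop. 2 | $\rho T$, Prop. 1 |
| NP-hard factor (any one fixed pump, no minimum flow) | $T^{1/2-\varepsilon}$, Prop. 3 | $T^{1-\varepsilon}$, Prop. 5 |
| feasibility (one pump, minimum flow in the input) | NP-hard, Prop. 4 | NP-hard, Prop. 4 |

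Table 1: Summary of results.

Thus, on the convex program of [1], no polynomial algorithm has a better exponent than the rule that pumps whenever the price is below a threshold, unless P = NP. Fixed inlets halve the exponent. All periods then offer the same hydraulic capacity, so locally good schedules can be joined by pumping in a few extra periods.

Section 2 reviews related work and Section 3 states the model. Section 4 gives the algorithms and Section 5 the matching lower bounds. Section 6 concludes.

## 2. Literature review

Mathematical programming methods for water networks are surveyed in [3]. Conic relaxations have been proved exact, or able to produce feasible solutions, under other conditions on the valves and the layout [2, 4]. Branch-and-bound methods based on polyhedral relaxations handle general networks [5, 6]. All these methods leave the on/off decisions to an integer programming solver. We know of no earlier approximation factor or inapproximability bound for the class of [1].

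The closest such results concern simpler capacity constraints. In *active time scheduling*, jobs with time windows share a machine that runs a bounded number of them at once, and the number of active periods is minimized. This problem has a 2-approximation [7] and is NP-hard [8]. Multi-item lot-sizing with one uniform capacity also has a 2-approximation [9]. Our results show that no constant factor carries over to branched hydraulic networks.

We borrow several devices from these works. Filler jobs that set the capacity of a period, and two-period jobs that encode a variable, appear in [8]. Rounding along a shifted grid, and separating only the inequalities that the rounding needs, are used in [9, 10].

Our reductions start from a gap problem on sparse solutions of linear inequalities. Problems of this kind are studied in [11, 12]. We use it only as a tool, and include a proof because we need a form that tolerates small errors. The proof uses hashing to create a gap, in the spirit of Umans [13], a list-size argument of Kopparty [14] and of Kalev and Ta-Shma [15], and self-composition as in [11].

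## 3. MINLP for identical pumps

### 3.1. Notation and variables

The network is a tree rooted at the station outlet $s$. Its leaves are the tanks $j\in J_T$, and tank $j$ is joined to a junction $i(j)$ by a valve. It has cross-section $S_j>0$ and levels $0\le H_j^{\min}\le H_j^0\le H_j^{\max}$. In period $t\in[1,T]$, its demand is $D_{jt}\ge0$ and the electricity price is $C_t\ge0$.

The station has $\kappa$ identical pumps. At flow $q\in[Q^{\min},Q^{\max}]$, a pump delivers head $\Psi(q)=A-Bq^2$ and consumes power $P^0+Pq$. Here $A,B,P^0,Q^{\max}>0$ and $P\ge0$. A pipe $e$ loses head $\Phi_e(q)=A_eq+B_eq^2$, with $A_e,B_e\ge0$. All data are rational, and we assume $H_j^{\max}\le A$ for all tanks.

The variables are the number $x_t\in\{0,\dots,\kappa\}$ of running pumps, the tank inflows $q_t=(q_{jt})_j\ge0$, and the heads $h$. Flow conservation determines the station flow $Q_t=\sum_jq_{jt}$ and the pipe flows $q_{et}$.

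### 3.2. Mathematical model

Running pumps share the flow equally, so the program $(\mathcal P)$ of [1] reads

$$\min\ \sum_t C_t\,(P^0x_t+PQ_t)\tag{1}$$

subject to the following, for all periods $t$, tanks $j$ and pipes $e=ii'$:

$$q_{jt}=S_j(h_{jt}-h_{j,t-1})+D_{jt},\qquad h_{j0}=H_j^0,\qquad H_j^{\min}\le h_{jt}\le H_j^{\max},\tag{2}$$

$$Q^{\min}x_t\le Q_t\le Q^{\max}x_t,\tag{3}$$

$$h_{st}=\Psi(Q_t/x_t)\quad\text{if }x_t\ge1,\tag{4}$$

$$h_{it}-h_{i't}=\Phi_e(q_{et}),\tag{5}$$

$$h_{i(j)t}\ge h_{jt}.\tag{6}$$

For top-fed tanks, the right-hand side of (6) is $H_j^{\max}$.

The convex program of [1] relaxes the pump and pipe equations into inequalities. By [1, Proposition 1], each of its solutions converts into a solution of $(\mathcal P)$ of equal cost when the pumps are identical. Our results therefore apply to both programs.

### 3.3. Plans and guarantees

Define the *loss* at tank $j$ as

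$$\Lambda_j(q_t)=B(Q_t/\kappa)^2+\sum_{e\text{ between }s\text{ and }j}\Phi_e(q_{et}),$$

and the loss at a junction likewise. The *depth* of the tank is $z_{jt}=A-h_{jt}$ if it is bottom-fed, and $z_{jt}=A-H_j^{\max}$ if it is top-fed. When all pumps run, (4)–(6) reduce to

$$\Lambda_j(q_t)\le z_{jt}\qquad\text{for all }j.\tag{7}$$

Running fewer pumps only lowers the heads, and zero flow always satisfies (7).

We only consider the cases $Q^{\min}=0$ and $\kappa=1$. In both, the inflows of feasible solutions are exactly the sequences that satisfy (2), (7) and $Q_t\in\{0\}\cup[\kappa Q^{\min},\kappa Q^{\max}]$. We call them *plans*. A *$\tau$-plan* may violate (7) by at most $\tau$.

A period is *active* if $Q_t>0$. The *price* $W$ of a plan is the sum of $C_t$ over its active periods. Any way of operating the plan costs at least $P^0W$. Running all pumps in the active periods costs at most $\rho P^0W$, where

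$$\rho=\kappa\,(1+PQ^{\max}/P^0).$$

An algorithm *guarantees a factor* $\alpha$ if, given a feasible instance and a rational $\tau>0$, it returns a $\tau$-plan of cost at most $\alpha$ times the optimum of $(\mathcal P)$. Its running time must be polynomial in the encoding length of the instance and of $\tau$.

## 4. Towards performance guarantees

In this section $Q^{\min}=0$. We assume that the zero plan is infeasible, since it is otherwise optimal.

### 4.1. Linear description of the losses

Convex quadratics have compact polyhedral approximations [16]. We use the sawtooth form [17]. For $u_0\in[0,1]$, induction on $\nu$ shows that

$$\min\Big\{u_0-\sum_{i=1}^\nu4^{-i}u_i\ :\ 0\le u_i\le\min(2u_{i-1},\,2-2u_{i-1})\Big\}$$

is the piecewise linear interpolant of $u_0^2$ at the multiples of $2^{-\nu}$. Subtracting $4^{-\nu-1}$ gives a nondecreasing convex lower bound on $u_0^2$, with error at most $4^{-\nu-1}$.

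After scaling, we replace each square in $\Lambda_j$ in this way, with total error at most $\tau$. Condition (7) becomes a linear system of polynomial size. Every plan satisfies the linearized model, and every solution of that model is a $\tau$-plan. We work with it until the end of the section.

### 4.2. The price-threshold rule

**Proposition 1.** *With identical pumps and $Q^{\min}=0$, the factor $\rho T$ can be guaranteed for both types of tanks.*

*Proof:* By linear programming, find the least price $\hat C$ such that a solution exists with $q_t=0$ whenever $C_t>\hat C$. This solution has price at most $T\hat C$. Every plan has price at least $\hat C$. ■

### 4.3. Valid inequalities for top-fed tanks

With top-fed tanks, the admissible inflow vectors form the same polytope $\mathcal K$ in every period. It contains $0$, and it contains every nonnegative vector below one of its points.

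Let $V_j=S_j(H_j^{\max}-H_j^{\min})$ and $v_{j0}=S_j(H_j^0-H_j^{\min})$. For an interval $I$ of periods, let $E_j(I)$ be $\sum_{t\in I}D_{jt}-v_{j0}$ if $1\in I$, and $\sum_{t\in I}D_{jt}-V_j$ otherwise. A *cover* is a sequence $q\in\mathcal K^T$ such that

$$\sum_{t\in I}q_t\ge E(I)\qquad\text{for every interval }I.\tag{8}$$

Every plan is a cover. Conversely, a cover yields a $\tau$-plan by withholding the water that would overflow, that is, by setting $v_{jt}=\min(V_j,\,v_{j,t-1}+q_{jt}-D_{jt})$. The resulting inflows lie between $0$ and $q_{jt}$. The volumes are nonnegative by (8), applied to the interval since the tank was last full, or since the start.

Let $W^*$ be the price of an optimal plan, and let $\hat C\le W^*$ be the highest price of its active periods. We try all possible values of $\hat C$ and keep the best outcome. A period is *allowed* if $C_t\le\hat C$. Let $\mathcal Q$ be the set of covers that vanish outside the allowed periods.

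For a set $Y$ of periods, let $\mathcal Q_Y$ consist of the covers in $\mathcal Q$ that vanish on $Y$. From now on, $x_t\in[0,1]$ is a fractional activity indicator and $x(Y)=\sum_{t\in Y}x_t$. The *avoidance constraint* of $Y$ is the following condition on $(x,q)$:

- if $\mathcal Q_Y=\emptyset$, then $x(Y)\ge1$;
- otherwise, there are $q'\in\mathcal Q_Y$ and vectors $r_t\in x(Y)\mathcal K$ with $q_t\le q'_t+r_t$ for all $t$.

In words, a solution that makes little use of $Y$ must be close to one that avoids $Y$. Since $r_t\in x(Y)\mathcal K$ is linear after homogenization, each avoidance constraint has an extended linear description of polynomial size.

Let $\Omega$ be the polytope of pairs $(x,q)\in[0,1]^T\times\mathcal Q$ that satisfy all avoidance constraints and $q_t\in x_t\mathcal K$ for all $t$. The optimal plan, with its activity indicators, lies in $\Omega$. Indeed, if $x(Y)=0$, take $q'=q$ and $r=0$. Otherwise $x(Y)\ge1$, and $r=q$ works with any $q'$.

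### 4.4. Rounding

The rounding cuts the horizon into short pieces and uses a different cover on each. The mismatch between these covers is pumped at the cuts. Let $\ell=\lceil\sqrt{T/2}\rceil$.

**Lemma 1.** *Given $(x,q)$, one can find in polynomial time either a hyperplane separating it from $\Omega$, or a cover of price at most $4\ell\sum_tC_tx_t+2\lceil T/\ell\rceil\hat C$.*

*Proof:* The constraints of $\Omega$ other than the avoidance constraints can be separated by linear programming, so assume that they hold. Call an allowed period *heavy* if $x_t>1/2$, and *light* otherwise. Put $\delta=1/(4\ell)$. We select two families of light periods, called *cuts*.

1. Split the horizon into $\lceil T/\ell\rceil$ blocks of at most $\ell$ consecutive periods. Select the first and last light periods of each block.
2. Lay the light periods along the real line in chronological order, as adjacent half-open intervals of lengths $x_t$. Select those that meet the grid $\theta+\delta\mathbb Z$.

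For uniform $\theta\in[0,\delta)$, the second family has expected price at most $4\ell\sum_{t\text{ light}}C_tx_t$. It takes at most $T+1$ values as $\theta$ varies, and we choose the cheapest. The heavy periods have price at most $2\sum_{t\text{ heavy}}C_tx_t$. Hence the cuts and the heavy periods together meet the stated bound.

A *gap* is the interval strictly between two consecutive cuts, provided that it contains a light period. By the first family, every light period is a cut or lies in a gap, and each gap has at most $\ell$ periods. By the second, the set $Y$ of light periods of a gap has $x(Y)\le\delta$.

Check the avoidance constraints of these sets $Y$. If one fails, return a separating hyperplane. Otherwise, since $\delta<1$, each gap $I$ comes with a cover $q^I\in\mathcal Q_Y$ and vectors $r^I_t\in\delta\mathcal K$. Put $R^I=\sum_{t\in I}r^I_t$, which lies in $\frac14\mathcal K$. Define

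$$\hat q_t=\begin{cases}q^I_t&\text{if $t$ lies in the gap }I,\\ q_t+\sum_{I\text{ adjacent to }t}R^I&\text{if $t$ is a cut},\\ q_t&\text{otherwise.}\end{cases}$$

This sequence vanishes outside the cuts and the heavy periods. At a cut, $\hat q_t\in(\frac12+\frac14+\frac14)\mathcal K$, so $\hat q\in\mathcal K^T$.

It remains to check (8) on an interval $I'$. If $I'$ lies within a gap $I$, then $\hat q$ coincides on $I'$ with the cover $q^I$. Otherwise, every gap $I$ that meets $I'$ has an adjacent cut in $I'$. That cut receives $R^I$, which is at least $\sum_{t\in I\cap I'}(q_t-q_t^I)$. Hence $\sum_{t\in I'}\hat q_t\ge\sum_{t\in I'}q_t\ge E(I')$. ■

**Proposition 2.** *With identical pumps, $Q^{\min}=0$ and top-fed tanks, the factor $6\rho(\sqrt T+1)$ can be guaranteed.*

*Proof:* Scale the prices to integers. For an integer $W$, consider the polytope $\Omega\cap\{\sum_tC_tx_t\le W\}$. It is defined by inequalities of polynomial encoding length. For such a polytope, the ellipsoid method decides emptiness in polynomial time from a separation oracle [18].

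Run this method with Lemma 1 as the oracle, and stop as soon as a cover is returned. The run either proves emptiness or gives a cover of price at most $4\ell W+2\lceil T/\ell\rceil\hat C$. Emptiness is impossible for $W\ge W^*$, so bisection finds a successful $W\le W^*$. The resulting price is at most

$$(4\ell+2\lceil T/\ell\rceil)\,W^*\le(4\sqrt{2T}+6)\,W^*\le6(\sqrt T+1)\,W^*.\qquad■$$

## 5. Worst-case networks

We first state a hard problem on linear inequalities. We then build a network that tests these inequalities by means of head losses. Finally, for each type of tank, we connect the tested variables to expensive pumping periods.

### 5.1. A gap problem on linear systems

A *system* has $N$ nonnegative variables, among them a *root* $y_0$ and $n$ other variables called *priced*. Its inequalities have the form $y(U)\le y(U')$, where $U,U'$ are disjoint and $y(U)=\sum_{i\in U}y_i$. For a set $\mathcal S$ of priced variables, the *defect* of $y$ is

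$$\Delta(y,\mathcal S)=\sum_{(U,U')}\big(y(U)-y(U')\big)^++\sum_{a\text{ priced},\ a\notin\mathcal S}y_a .$$

**Lemma 2.** *Fix $\varepsilon'>0$. Given a system and an integer $k\le n^{\varepsilon'}$ with $N\le kn$, it is NP-hard to distinguish the following cases, even for arbitrarily large $n$.*

- *(Yes) Some 0/1 solution has $y_0=1$ and at most $k$ priced variables equal to 1.*
- *(No) $\Delta(y,\mathcal S)\ge y_0/k$ for all $y\ge0$ and all $\mathcal S$ with $|\mathcal S|\le n/k$.*

*Proof:* Fix an integer $d\ge\max(2,2/\varepsilon')$. We reduce from Exact Cover [19], with $m$ sets and at most $m$ elements. By adding empty sets, we assume that $m\ge4d$ is a power of two, as large as we wish.

Take a prime $p\in[m^d,2m^d]$ and let $\mathbb F=\mathbb F_p$. Read the incidence vectors of the sets and of the universe as polynomials $\pi_1,\dots,\pi_m,\pi^*\in\mathbb F[X]$ of degree less than $m$. Since $p>m$, an exact cover exists if and only if some subset of the $\pi_i$ sums to $\pi^*$.

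For $\zeta\in\mathbb F$, let $\mathrm{jet}_\zeta(\pi)=(\pi(\zeta),\pi'(\zeta),\dots,\pi^{(d-1)}(\zeta))$.

*Step 1: a list-size bound.* Let $\mathcal S\subseteq\mathbb F^d$ have at most $p^{d-2}$ elements. Let $\mathcal L$ be the set of polynomials $\pi$ of degree less than $m$ with $\mathrm{jet}_\zeta(\pi)\in\mathcal S$ for at least $p/2$ points $\zeta$. We claim that $|\mathcal L|\le p^{d+2}/2$.

Put $g=\lfloor p/(2dm)\rfloor$. Then $g^d>p^d/(4dm)^d\ge p^{d-2}$. So some nonzero polynomial $F_0(Y_0,\dots,Y_{d-1})$, of degree less than $g$ in each variable, vanishes on $\mathcal S$. Write $F[\pi]=F(\pi,\pi',\dots,\pi^{(d-1)})$. As $F_0[\pi]$ has degree less than $p/2$, it is zero for every $\pi\in\mathcal L$.

Let $F_{i+1}$ be the derivative of $F_i$ with respect to the last variable occurring in $F_i$. Since $g<p$, this sequence reaches a nonzero constant within $dg$ steps. For $\pi\in\mathcal L$, there are therefore $i$ and $\zeta$ with $F_i[\pi]=0$ and $F_{i+1}[\pi](\zeta)\ne0$.

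Let $Y_l$ be the last variable of $F_i$. Differentiating $F_i[\pi]=0$ a total of $j\ge1$ times expresses $F_{i+1}[\pi]\,\pi^{(l+j)}$ as a fixed polynomial in lower derivatives of $\pi$. Thus $(i,\zeta,\mathrm{jet}_\zeta(\pi))$ determines all derivatives of $\pi$ at $\zeta$. It determines $\pi$, because $m<p$. So $|\mathcal L|\le dg\,p^{d+1}\le p^{d+2}/2$.

*Step 2: the base system.* Put $d'=8d+20$. For $\varphi\in\mathbb F^{d'}$, let $\varphi(\pi)$ list the values of $\pi$ at the coordinates of $\varphi$. The *state* of $\pi$ is $\sigma^{\varphi\zeta}(\pi)=(\varphi(\pi),\mathrm{jet}_\zeta(\pi))\in\mathbb F^{d'}\times\mathbb F^d$. It is additive in $\pi$.

Take a complete binary tree with leaves $1,\dots,m$ and top node $o$. The children of $v$ are denoted $v'$ and $v''$. The priced variables are $y_u$ for $u\in\mathbb F^d$. For each $(\varphi,\zeta)$, introduce a variable $\lambda_v(\alpha)$ for each node and state, and a variable $\mu_v(\alpha',\alpha'')$ for each inner node and pair of states. We omit the superscript $\varphi\zeta$ when it is fixed. For all values of the free indices, the inequalities are

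$$y_0\le\lambda_o(\sigma(\pi^*)),\qquad \lambda_i(\alpha)\le0\quad\text{for leaves $i$ and }\alpha\notin\{0,\sigma(\pi_i)\},\tag{9}$$

$$\lambda_v(\alpha)\le\!\!\sum_{\alpha'+\alpha''=\alpha}\!\!\mu_v(\alpha',\alpha''),\qquad\sum_{\alpha''}\mu_v(\alpha',\alpha'')\le\lambda_{v'}(\alpha'),\qquad\sum_{\alpha'}\mu_v(\alpha',\alpha'')\le\lambda_{v''}(\alpha''),\tag{10}$$

$$\sum_u\lambda_v^{\varphi\zeta}(f,u)\le\sum_u\lambda_v^{\varphi\zeta'}(f,u)\quad(\zeta'\ne\zeta),\qquad\sum_f\lambda_v^{\varphi\zeta}(f,u)\le y_u.\tag{11}$$

This system has size $p^{O(d)}$. We show that it satisfies (Yes) or (No) with $n_0=p^d$ and $k_0=p^2$.

Suppose that an exact cover exists. Assign to each node the sum of the chosen polynomials below it. Set to 1 the root and the variables indexed by the states, pairs of states and jets of these sums. This gives a solution with at most $2mp\le p^2$ priced variables equal to 1.

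*Step 3: the negative case.* Suppose that there is no exact cover. Fix $y\ge0$ and $\mathcal S$ with $|\mathcal S|\le p^{d-2}$, and write $\Delta=\Delta(y,\mathcal S)$.

The set $\mathcal L'=\mathcal L\cup\{0,\pi_1,\dots,\pi_m\}$ has at most $p^{d+2}$ elements. Hence $(\mathcal L'+\mathcal L')\cup\{\pi^*\}$ contains fewer than $p^{4d+9}$ pairs. A random $\varphi$ confuses a given pair with probability at most $(m/p)^{d'}\le p^{-4d-10}$. We can therefore fix a $\varphi$ that is injective on this set.

Define $\mathcal W_i=\{0,\pi_i\}$ at the leaves. At inner nodes, define $\mathcal W_v^+=\mathcal W_{v'}+\mathcal W_{v''}$ and $\mathcal W_v=\mathcal W_v^+\cap\mathcal L$. Let $e_v$ be the maximum over $\zeta$ of the total of $\lambda_v^{\varphi\zeta}$ outside $\sigma^{\varphi\zeta}(\mathcal W_v)$. Define $e_v^+$ likewise from $\mathcal W_v^+$. Summing inequalities (9) gives $e_i\le\Delta$ at the leaves. Summing inequalities (10) gives

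$$e_v^+\le e_{v'}+e_{v''}+\Delta .$$

Now fix $\zeta$ and $\zeta'$, and consider the polynomials $\pi\in\mathcal W_v^+$ with $\mathrm{jet}_{\zeta'}(\pi)\notin\mathcal S$. Their values $\varphi(\pi)$ are distinct. By injectivity, each state $(\varphi(\pi),u)$ either lies outside $\sigma^{\varphi\zeta'}(\mathcal W_v^+)$ or has $u\notin\mathcal S$. So, by (11), the sum of $\lambda_v^{\varphi\zeta}(\sigma^{\varphi\zeta}(\pi))$ over these polynomials is at most $e_v^++\Delta$.

Each $\pi\in\mathcal W_v^+\setminus\mathcal W_v$ is counted for more than half of the points $\zeta'$. Averaging over $\zeta'$ yields $e_v\le e_v^++2(e_v^++\Delta)$. Therefore

$$e_v+\Delta\le3(e_{v'}+\Delta)+3(e_{v''}+\Delta),$$

and $e_o+\Delta\le2\cdot6^{\log_2m}\Delta\le2m^3\Delta$. The elements of $\mathcal W_o$ are subset sums, so $\pi^*\notin\mathcal W_o$ and $\sigma(\pi^*)\notin\sigma(\mathcal W_o)$. By (9), $y_0\le e_o+\Delta\le p^2\Delta$.

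*Step 4: composition.* The first power of the system is the base system. To obtain power $\nu+1$, attach to each priced variable $y_u$ of the base system a copy of power $\nu$ with root $y_u$. Only the priced variables of the copies remain priced. We claim that power $\nu$ satisfies the same case with $n=n_0^\nu$ and $k=k_0^\nu$.

For (Yes), set the copies with $y_u=0$ to zero. For (No), let $|\mathcal S|\le(n_0/k_0)^{\nu+1}$. The set $\mathcal S_0$ of copies holding more than $(n_0/k_0)^\nu$ elements of $\mathcal S$ has size at most $n_0/k_0$. By induction, every other copy has defect at least $y_u/k_0^\nu$. The total defect is thus at least $k_0^{-\nu}$ times the base defect for $\mathcal S_0$, hence at least $y_0/k_0^{\nu+1}$.

Finally, $k=n^{2/d}\le n^{\varepsilon'}$, and $N\le p^{O(d)}n\le kn$ for a large enough constant $\nu$. ■

### 5.2. Testing a system with a network

Fix one pump with $Q^{\min}=0$, and take a system from Lemma 2. The horizon consists of an *input stage*, followed by a *test stage* of $2N$ periods. Each priced variable has one *peak* period, of price 1, in the input stage. All other periods have price $1/T$. Some of them, including the whole test stage, are declared *loaded*.

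*Pipes.* A trunk with loss $BQ^2$ leads from the station to a hub. From the hub, $M$ *branches* lead to $M$ junctions. Each branch carries a label $(U,U',\gamma)$:

- one branch $(U,U',0)$ for each inequality of the system;
- one branch $(\emptyset,\{0\},1)$ for the root;
- one *input branch* $(\{a\},\emptyset,0)$ for each priced variable $a$.

The value of $T$ will depend only on $n$, $k$ and $N$. Set

$$\omega=\frac1{8kMT},\qquad\beta=\frac{2M+1}{\omega},\qquad Z=\beta^2+(\beta+1)^2 .$$

We measure flows in a unit $\theta$ and heads in the unit $2B\theta^2\beta^2$. The loss at the hub is then $(Q/\beta)^2$. For a sufficiently small, inverse-polynomial $\theta$, we have $Q^{\max}\ge2\beta^2$ and $A\ge2Z+1$ in these units. A branch with flow $f$ is given loss $f^2$.

*Ballasts.* A *ballast* is a tank of depth $Z$ with $H^{\min}=H^{\max}$, so its inflow equals its demand. There is one at the hub and one at each branch junction. They have demand only in loaded periods. This demand is $\beta^2-M(\beta+1)$ at the hub and $\beta+1-c_{bt}$ on branch $b$. The number $c_{bt}\in[0,2]$ is called the *allowance*.

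*Jobs.* A *job* of volume $v$ and window $[t_1,t_2]$ is an initially full tank of capacity $v$, with demand $v$ at $t_1$ and again at $t_2$. Its levels range over depths $2Z$ to $2Z+1$. By (2), it receives nothing before $t_1$ and at least $v$ within its window. Any supply of exactly $v$ within the window satisfies (2). A job of *rate* $u$ is joined to a branch junction by its own pipe, with loss $Z(q/u)^2$.

Let $\beta\xi_t$ be the flow into the tanks at the hub other than its ballast. Let $g_{bt}$ be the flow of branch $b$, excluding its ballast. The next lemma shows that every branch sees the same number $\xi_t$ through an almost linear constraint.

**Lemma 3.** *Let $t$ be a loaded period.*

*(a) Suppose that $\xi_t\in\{0,1\}$, that $\xi_t+g_{bt}\le c_{bt}$ for all $b$, and that no job exceeds its rate. Then $Q_t\le Q^{\max}$, and the loss is at most $Z$ at the hub and the branch junctions, and at most $2Z$ at the jobs.*

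*(b) In a $\tau$-plan with $\tau\le1$, we have $\xi_t+g_{bt}\le c_{bt}+\omega$ for all $b$. A job of rate $u$ receives at most $(1+\omega)u$ in period $t$, and at most $2u$ in any period.*

*Proof:* Put $\eta_b=1-c_{bt}+g_{bt}\ge-1$ and $\xi'=\xi_t+\sum_b(\eta_b-1)/\beta$. Branch $b$ carries flow $\beta+\eta_b$, and $Q_t/\beta=\beta+\xi'$. The loss at junction $b$ is therefore

$$(\beta+\xi')^2+(\beta+\eta_b)^2.\tag{12}$$

In case (a), $\eta_b\le1-\xi_t$ and $\xi'\le\xi_t$. So $Q_t\le\beta^2+\beta$ and (12) is at most $Z$. The pipe of a job adds at most $Z$.

In case (b), the ballast forces (12) to be at most $Z+1$. Expanding gives $\xi'+\eta_b\le1+1/\beta$. Since $\xi'\ge\xi_t-2M/\beta$, the first claim follows.

As $\xi',\eta_b\ge-1$, (12) is at least $2(\beta-1)^2=Z-6\beta+1$. The loss at a job is at most $2Z+2$. Hence $Z(q/u)^2\le Z+6\beta+1\le(1+3/\beta)Z\le(1+\omega)Z$. In an arbitrary period, $Z(q/u)^2\le2Z+2\le4Z$. ■

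*Test stage.* Each variable $i$ has two consecutive periods $i^+,i^-$. It also has a job at the hub, of volume $\beta$ and window $\{i^+,i^-\}$.

A branch $(U,U',\gamma)$ has allowance 1 in the periods $i^+$ for $i\in U$ and $i^-$ for $i\in U'$. It has allowance 2 in the other test periods. It carries a *collector*, which is a job of rate 1 and volume $2N-|U'|+\gamma$ whose window is the test stage.

On input branch $a$, the window of the collector starts earlier. We denote by $w_a$ the volume it receives in the input stage. Any further tank will have no demand, and depth at least $2Z$, during the test stage.

We shall build input stages with the following two properties, for some $\tau\le1$.

- **(I1)** For every set $\mathcal S$ of at most $k$ priced variables, the stage can be run with no violation, using only the peak periods of $\mathcal S$, so that $w_a=1$ on $\mathcal S$ and $w_a=0$ elsewhere.
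- **(I2)** In every $\tau$-plan, if $\mathcal S$ is the set of variables whose peak period is active, then $\sum_{a\notin\mathcal S}w_a\le1/(2k)$.

**Lemma 4.** *Assume (I1) and (I2). In case (Yes), there is a plan of price at most $k+1$. In case (No), every $\tau$-plan has more than $n/k$ active peak periods. The costs in the two cases thus differ by a factor greater than $n/(2\rho k^2)$.*

*Proof:* In case (Yes), take the 0/1 solution $y$ and use (I1) to obtain $w_a=y_a$. Serve the hub job of variable $i$ in period $i^+$ if $y_i=1$, and in period $i^-$ otherwise.

By Lemma 3(a), a collector can receive $1-y_i$ in period $i^+$ for $i\in U$, and $y_i$ in period $i^-$ for $i\in U'$. It can receive 1 in every other test period. The total is

$$2N-|U'|+y(U')-y(U).\tag{13}$$

Together with $w_a$ on the input branches, this covers the volume of every collector. The periods other than peak periods have total price at most 1.

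In case (No), take a $\tau$-plan and put $y_i=\min(1,\xi_{i^+})$. The hub job forces $\xi_{i^-}\ge1-y_i$. By Lemma 3(b), a collector receives at most (13) plus $T\omega$ in the test stage. Every branch therefore satisfies

$$y(U)+\gamma\le y(U')+w+T\omega,$$

where $w=w_a$ on input branch $a$ and $w=0$ elsewhere.

The root branch gives $y_0\ge7/8$. Let $\mathcal S$ be as in (I2). The other branches give

$$\Delta(y,\mathcal S)\le\frac1{2k}+MT\omega=\frac5{8k}<\frac{y_0}k .$$

Hence $|\mathcal S|>n/k$. ■

### 5.3. Top-fed tanks

The difficulty in (I2) is that an active peak period can supply every branch. We therefore pass the benefit of peak period $a$ along a chain of ever slower jobs. A job with a long window meets many peak periods, but gains little from each.

**Proposition 3.** *Fix $\varepsilon>0$ and one pump with $Q^{\min}=0$. With top-fed tanks, the factor $T^{1/2-\varepsilon}$ cannot be guaranteed unless P = NP. This holds with two prices and at most three pipes between the station and any tank.*

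*Proof:* Number the priced variables $1,\dots,n$. Let $r$ be the least integer with $2^{r-1}>n$, and put $G=24rkn$. The input stage has $5n$ *cells* of $G$ loaded periods each. The peak period of $a$ is inserted just before cell $a$.

For variable $a$, *zone* 0 is its peak period, and $G_0=1$. For $1\le i\le r$, zone $i$ consists of cells $a+2^{i-1}-1$ to $a+2^i-2$, and has $G_i=2^{i-1}G$ periods. These cells exist because $2^r\le4n$. Zone $r$ starts after the last peak period.

Input branch $a$ has allowance $1/G_i$ in its zone $i\ge1$. All other allowances in the stage are zero. For $0\le i<r$, the branch carries *relay* $i$, a job of volume 1 and rate $1/G_i$. Its window runs from the start of zone $i$ to the end of zone $i+1$. The window of the collector starts with zone $r$.

We check (I1). If $a\in\mathcal S$, serve each relay $i$ evenly over zone $i$, and give the collector one unit evenly over zone $r$. If $a\notin\mathcal S$, serve each relay $i$ evenly over zone $i+1$. Lemma 3(a) applies in the loaded periods. An active peak period carries flow 1, with loss at most $2$ at the branch junctions and at most $Z+2$ at the jobs.

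We check (I2). Let $a\notin\mathcal S$. The window of relay 0 contains no active peak period. The window of relay $i\ge1$ contains at most $3\cdot2^{i-1}$ peak periods. By Lemma 3(b), the relay receives at most $3\cdot2^{i-1}\cdot2/G_i=6/G$ in them.

The relays thus need at least $r-6r/G$ from the loaded periods of the stage. In these periods, the jobs of the branch receive at most $r+T\omega$ in total. Hence

$$w_a\le\frac{6r}G+T\omega\le\frac1{4kn}+\frac1{8kn},$$

which gives (I2).

Here $T=5nG+n+2N=O(kn^2\log n)$. For large $n$, we have $T\le n^{2+2\varepsilon'}$, and the factor in Lemma 4 is at least $n^{1-3\varepsilon'}$. This exceeds $T^{1/2-\varepsilon}$ when $\varepsilon'$ is small. An algorithm with that guarantee would therefore decide the problem of Lemma 2. ■

The same construction is valid for bottom-fed tanks. A minimum flow turns its cost gap into a feasibility gap, which explains the assumption $Q^{\min}=0$ in Section 4.

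**Proposition 4.** *When $Q^{\min}>0$ is part of the input, deciding the feasibility of $(\mathcal P)$ is NP-hard with one pump, for both types of tanks.*

*Proof:* Take the instance above with $\varepsilon'=1/3$, and set $Q^{\min}=\beta^2/2$. Add at the hub an initially empty tank of capacity $k\beta^2/2$, with no demand and with depths from $2Z$ to $2Z+1$. In loaded periods the ballasts draw at least $\beta^2-2M\ge Q^{\min}$.

In case (Yes), send $\beta^2/2$ to the new tank in each of the at most $k$ active peak periods. The losses at the branch junctions stay below $Z$, so the instance is feasible.

In case (No), the proofs of (I2) and Lemma 4 are unchanged, and any plan has more than $n/k\ge2k$ active peak periods. In such a period, only the relays and the new tank can accept water. The relays take at most $2rn\le\beta^2/4$, so the new tank takes at least $\beta^2/4$. Its capacity is then exceeded. ■

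### 5.4. Bottom-fed tanks

With bottom-fed tanks, a high water level restricts the flow through (6). We use this twice. One tank keeps the station flow small while the peak periods occur. A second tank on each input branch can be filled in advance only if the corresponding peak period is used.

**Proposition 5.** *Fix $\varepsilon>0$ and one pump with $Q^{\min}=0$. With bottom-fed tanks, the factor $T^{1-\varepsilon}$ cannot be guaranteed unless P = NP. This holds with two prices and at most three pipes between the station and any tank.*

*Proof:* Put

$$f=\frac1{16kn},\qquad\tau=(f/\beta)^2,\qquad z=\tau+f^2 .$$

A flow $f$ sent into one branch causes loss $\tau$ at the hub and loss $z$ at the junction of that branch. Note that $\tau\le z/4$.

The input stage starts with $2k/f$ *filling* periods. Next, each priced variable in turn has a *probing* period followed by its peak period. The stage ends with a *transfer* period. This is its only loaded period, and all its allowances are 1. The windows of the input collectors start there.

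We add the following tanks, joined directly to their junctions by valves.

- A *choke* at the hub is initially full at depth $\tau$, and is empty at depth $2Z$. Its only demand is its whole content, in the transfer period.
- A *memory* on each input branch has initial depth $z$. It is full at depth $z/4$ and empty at depth $2Z$. Its cross-section is $4/(3z)$, so one unit of water fills it. Its only demand is its initial content plus 1, in the transfer period.
- A *probe* on input branch $a$ is a job of volume $f$. Its window consists of the probing and peak periods of $a$.

We check (I1). During the filling periods, fill the memories of $\mathcal S$ one after another at flow $f/2$. If $a\in\mathcal S$, give its probe $f/2$ in each of its two periods. Otherwise give it $f$ in its probing period.

At most one branch carries flow at a time, and the loss outside that branch is at most $\tau$. Inside it, the loss is $z/4$ at flow $f/2$. At flow $f$ the loss is $z$, and the memory of that branch is then still at depth $z$. So (7) holds.

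In the transfer period, send one unit into each input branch. It goes to the collector if $a\in\mathcal S$, and to the memory otherwise. The choke and the memories end this period at depth $2Z$, so Lemma 3(a) gives (7).

We check (I2). Before the transfer period, the choke stays full. Hence $(Q_t/\beta)^2\le2\tau$ and $Q_t\le2f$.

Let $a\notin\mathcal S$. Its probe receives at least $f$ in its probing period, so its memory then has depth at least $z-\tau$. By that time, the memory has received at most $4\tau/(3z)\le2/\beta^2\le\omega$. The $2n$ probing and peak periods together supply at most $4nf$ to the whole network.

Let $m_a$ be the volume received by memory $a$ before the transfer period. We have shown that $\sum_{a\notin\mathcal S}m_a\le n\omega+4nf$. In the transfer period, the memory needs at least $1-m_a$. By Lemma 3(b), $w_a\le m_a+\omega$. Therefore

$$\sum_{a\notin\mathcal S}w_a\le4nf+2n\omega\le\frac1{2k}.$$

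Here $T=32k^2n+2n+1+2N\le37k^2n$. For large $n$, we have $T\le n^{1+3\varepsilon'}$, and the factor in Lemma 4 is at least $n^{1-3\varepsilon'}$. This exceeds $T^{1-\varepsilon}$ when $\varepsilon'$ is small. ■

In all three reductions, the data and the tolerance have polynomially bounded numerators and denominators. The hardness therefore holds in the strong sense.

## 6. Conclusion and Future Works

We determined the best polynomial-time approximation exponents for the class of branched networks of [1], for a fixed station of identical pumps with no minimum flow. Unless P = NP, the exponent of $T$ is $1$ in the original model and $1/2$ with top-fed tanks. The hard instances have one pump and no loop, so the convex relaxation is exact on them. Their difficulty lies entirely in choosing the periods in which to pump.

These are worst-case statements about long horizons and many tanks. The instances are artificial, and they do not conflict with the small gaps observed in [1] for 24 periods and 16 towers. They show that a general explanation of such gaps must use more than the branched layout and convexity.

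Two questions remain. First, the avoidance constraints are valid for every top-fed instance of Section 4, and their value inside a solver has not been tested. Second, Propositions 1, 2 and 5 use the head condition at closed valves, whereas the proofs of Propositions 3 and 4 use it only at valves that pass water. If closed valves are exempt from this condition, the admissible flows need not form a convex set, and we do not know the corresponding exponents.

## References

[1] G. Bonvin, S. Demassey, C. Le Pape, N. Maïzi, V. Mazauric, A. Samperio, A convex mathematical program for pump scheduling in a class of branched water networks, Applied Energy 185 (2017) 1702–1711.

[2] M. K. Singh, V. Kekatos, Optimal scheduling of water distribution systems, IEEE Transactions on Control of Network Systems 7 (2) (2020) 711–723.

[3] C. D'Ambrosio, A. Lodi, S. Wiese, C. Bragalli, Mathematical programming techniques in water network optimization, European Journal of Operational Research 243 (3) (2015) 774–788.

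[4] D. Fooladivanda, J. A. Taylor, Energy-optimal pump scheduling and water flow, IEEE Transactions on Control of Network Systems 5 (3) (2018) 1016–1026.

[5] G. Bonvin, S. Demassey, A. Lodi, Pump scheduling in drinking water distribution networks with an LP/NLP-based branch and bound, Optimization and Engineering 22 (2021) 1275–1313.

[6] B. Tasseff, R. Bent, C. Coffrin, C. Barrows, D. Sigler, J. Stickel, A. S. Zamzam, Y. Liu, P. Van Hentenryck, Polyhedral relaxations for optimal pump scheduling of potable water distribution networks, arXiv:2208.03551 (2022).

[7] J. Chang, S. Khuller, K. Mukherjee, LP rounding and combinatorial algorithms for minimizing active and busy time, Journal of Scheduling 20 (6) (2017) 657–680.

[8] S. Saha, M. Purohit, NP-completeness of the active time scheduling problem, arXiv:2112.03255 (2021).

[9] R. Levi, A. Lodi, M. Sviridenko, Approximation algorithms for the capacitated multi-item lot-sizing problem via flow-cover inequalities, Mathematics of Operations Research 33 (2) (2008) 461–474.

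[10] R. D. Carr, L. K. Fleischer, V. J. Leung, C. A. Phillips, Strengthening integrality gaps for capacitated network design and covering problems, in: SODA, 2000, pp. 106–115.

[11] E. Amaldi, V. Kann, On the approximability of minimizing nonzero variables or unsatisfied relations in linear systems, Theoretical Computer Science 209 (1998) 237–260.

[12] E. Chlamtáč, Y. Makarychev, A. Vakilian, Approximating red-blue set cover and minimum monotone satisfying assignment, arXiv:2302.00213 (2023).

[13] C. Umans, Hardness of approximating $\Sigma_2^p$ minimization problems, in: FOCS, 1999, pp. 465–474.

[14] S. Kopparty, List-decoding multiplicity codes, Theory of Computing 11 (2015) 149–182.

[15] I. Kalev, A. Ta-Shma, Unbalanced expanders from multiplicity codes, in: APPROX/RANDOM, 2022.

[16] A. Ben-Tal, A. Nemirovski, On polyhedral approximations of the second-order cone, Mathematics of Operations Research 26 (2) (2001) 193–205.

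[17] B. Beach, R. Burlacu, A. Bärmann, L. Hager, R. Hildebrand, Enhancements of discretization approaches for non-convex mixed-integer quadratically constrained quadratic programming: Part I, Computational Optimization and Applications 87 (2024) 835–891.

[18] M. Grötschel, L. Lovász, A. Schrijver, Geometric Algorithms and Combinatorial Optimization, Springer, 1988, Chapter 6.

[19] R. M. Karp, Reducibility among combinatorial problems, in: Complexity of Computer Computations, Plenum, 1972, pp. 85–103.
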